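# Halting Linear Equations with Min and Max Operators Are Equivalent to P-Matrix Linear Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear equations with min and max operators (LEMMs) under the halting condition, which requires every mixed policy to have spectral radius below one. Chatterjee et al. [2026] showed that non-negative halting LEMMs are simple stochastic games (SSGs). They gave exponential-time algorithms for two classes with negative coefficients and asked whether the faster algorithms for games extend to them. We identify both classes up to polynomial-time reductions.

Our main result is that solving halting LEMMs is equivalent to the P-matrix linear complementarity problem (P-LCP). Hardness already holds with only max operators and a single negative coefficient, on instances where Value Iteration (VI) converges. In contrast, absolutely halting LEMMs reduce to SSGs. Finally, every halting LEMM can be rewritten in polynomial time so that VI converges, but whether VI converges on the system as given is undecidable.

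## 1 Introduction

**Optimization problem.** An LEMM asks for a vector $\mathbf x\in\mathbb R^n$ with

$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_j=\max_{l\in\mathcal N(j)}x_l, & j\in S_{\max},\\
x_k=\mathbf q_k^{\mathsf T}\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$

The three index sets partition $[n]=\{1,\dots,n\}$, each $\mathcal N(i)\subseteq[n]$ is nonempty, and all data are rational. The general problem is NP-complete. Under the halting condition, the solution is unique and the decision problem lies in UP ∩ coUP [Chatterjee et al., 2025].

**Baseline: SSGs and three halting classes.** Chatterjee et al. [2026] consider three nested generalizations of SSGs [Condon, 1992]: non-negative halting systems (Class I), absolutely halting systems (Class II), and all halting systems (Class III). They reduce Class I to SSGs. They show that Policy Iteration (PI) can cycle in Class II and that VI can cycle in Class III. Their closing question is whether algorithms such as that of Ludwig [1995] extend to these two classes.

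The baseline has since improved. SSGs can be solved in quasipolynomial time [Soleymani and Farina, 2026] and, by a recent preprint, in polynomial time [OpenAI, 2026; Fearnley, 2026].

**P-matrix linear complementarity.** P-LCP is a classical generalization of SSGs [Cottle et al., 2009; Gärtner and Rüst, 2005] for which no polynomial-time algorithm is known. Interior-point bounds depend on a condition measure of the matrix that can be exponentially large; see E.-Nagy and Végh [2026].

The closest earlier result is due to Borzechowski et al. [2024]. They prove that P-LCP is equivalent to solving min/max systems that have a unique solution for every choice of constants. That promise says nothing about stability: the systems they build from P-LCPs have $2\mathbf I$ as a policy matrix. Halting is much more restrictive, since it constrains every complex eigenvalue of every mixed policy. We ask whether this stability makes the equations easier to solve.

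**Our Contributions.** It does not. Fig. 1 summarizes the results.

1. **Collapse of Class II.** An elementary reduction turns absolutely halting LEMMs into SSGs of linear size (Theorem 3).
2. **Class III is P-LCP (main result).** The two problems reduce to each other in polynomial time, and the order of the LCP equals the number of binary choices. Hardness needs only max operators and one negative coefficient (Theorem 6). With no negative coefficient, such systems are linear programs.
3. **Value Iteration in Class III.** VI converges after a polynomial-time rewriting (Corollary 7). Without it, convergence is undecidable, even when all mixed policies have spectral radius below $9/10$ (Theorem 10).

| Problem class | Equivalent to | Convergence of VI | References |
|---|---|---|---|
| I: Non-negative halting | SSGs | always | Prop. 1 |
| II: Absolutely halting | **SSGs** | always | Prop. 1, **Thm. 3** |
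| III: General halting | **P-LCP** | **undecidable; always after rewriting** | **Thms. 6, 10, Cor. 7** |

Figure 1: *The three halting classes. New results are in bold.*

## 2 Preliminaries

### 2.1 Basic Notation

A *policy* selects a neighbor at each min or max state. Its matrix $\mathbf Q$ has row $\mathbf e_l^{\mathsf T}$ at a state that selects $l$, and row $\mathbf q_k^{\mathsf T}$ at an affine state $k$. We write $\mathcal Q$ for the set of policy matrices. Its convex hull $\mathrm{conv}(\mathcal Q)$ consists of the *mixed policies*, in which each state independently takes a convex combination of its neighbors. We put $b_i=0$ at min and max states.

The spectral radius is $\varrho(\cdot)$. Absolute values, minima and maxima of vectors and matrices are entrywise. The *number of binary choices* of an LEMM is

$$m=\sum_{i\in S_{\min}\cup S_{\max}}(|\mathcal N(i)|-1).$$

The Bellman operator $\mathcal T$ maps $\mathbf x$ to the right-hand side of (1). VI is the iteration $\mathbf u^{(t+1)}=\mathcal T(\mathbf u^{(t)})$.

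### 2.2 Three Halting Subclasses

An LEMM is *halting* (Class III) if $\varrho(\mathbf Q)<1$ for all $\mathbf Q\in\mathrm{conv}(\mathcal Q)$. It is *absolutely halting* (Class II) if $\varrho(|\mathbf Q|)<1$ for all $\mathbf Q\in\mathcal Q$; this implies halting. Class I consists of the halting systems with all $\mathbf q_k\ge\mathbf 0$ and $b_k\ge0$. An SSG is a Class I system with $\mathbf q_k^{\mathsf T}\mathbf 1+b_k\le1$ for all $k$.

**Proposition 1** (Chatterjee et al. 2025, 2026).

1. *A halting LEMM has exactly one solution.*
2. *Class I reduces to SSGs. If also $S_{\min}=\varnothing$, the system is solved by a linear program.*
3. *In Class II, VI converges. Moreover, one can compute in polynomial time a vector $\mathbf v\ge\mathbf 1$ with $v_i\ge v_l$ whenever $l\in\mathcal N(i)$, and $v_k\ge|\mathbf q_k|^{\mathsf T}\mathbf v+1$ for $k\in S_{\rm aff}$.*

**Proposition 2** (OpenAI 2026; see Fearnley 2026). *SSGs can be solved in deterministic polynomial time.*

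None of our proofs uses Proposition 2. It enters only the consequences stated in Section 3.

### 2.3 P-Matrix Linear Complementarity

For $\mathbf M\in\mathbb Q^{m\times m}$ and $\mathbf c\in\mathbb Q^m$, the problem $\mathrm{LCP}(\mathbf M,\mathbf c)$ asks for $\mathbf z$ with

$$\mathbf z\ge\mathbf 0,\qquad \mathbf{Mz}+\mathbf c\ge\mathbf 0,\qquad \mathbf z^{\mathsf T}(\mathbf{Mz}+\mathbf c)=0.$$

A *P-matrix* is a matrix whose principal minors are all positive. For such a matrix the solution exists and is unique [Cottle et al., 2009]. *P-LCP* is the problem of computing it, under the promise that $\mathbf M$ is a P-matrix. Halting is likewise treated as a promise. Multiplying $\mathbf M$ and $\mathbf c$ by a common denominator, we may assume that $\mathbf M$ is integral.

## 3 Equivalence of Class II and SSGs

Negative coefficients make $\mathcal T$ non-monotone. A standard remedy is to carry each variable together with its negative; Chatterjee et al. [2025, Lemma 7] use such copies to exchange min and max. Absolute halting ensures that the doubled system still halts.

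**Theorem 3** (Collapse of Class II). *Every absolutely halting LEMM reduces in polynomial time to an SSG with linearly many states and transitions, and twice as many binary choices.*

The proof is in Section A.

**Algorithmic Implications.** All algorithms for SSGs apply to Class II, including Ludwig's algorithm and PI on the doubled game. This answers the question of Chatterjee et al. [2026] for this class. By Proposition 2, Class II is solvable in polynomial time.

## 4 Equivalence of Class III and P-LCP

### 4.1 From Halting LEMMs to P-LCP

This is the easier direction. It follows the pattern of the reductions of Gärtner and Rüst [2005] and Borzechowski et al. [2024]: fix a reference policy, and take the gains from deviating as the LCP variables.

**Lemma 4.** *Consider an LEMM with $m$ binary choices such that $\det(\mathbf I-\mathbf Q)>0$ for all $\mathbf Q\in\mathcal Q$. Every halting LEMM has this property. One can compute in polynomial time a P-LCP of order $m$ and an affine map that sends its solution to the unique solution of the LEMM.*

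### 4.2 Making a P-LCP Halt

For any positive diagonal matrix $\mathbf E$, the solutions of $\mathrm{LCP}(\mathbf M,\mathbf c)$ are the solutions of

$$\mathbf z=\max\{\mathbf 0,\ \mathbf z-\mathbf E(\mathbf{Mz}+\mathbf c)\}.\tag{2}$$

For (2) to halt, we need $\varrho(\mathbf D(\mathbf I-\mathbf{EM}))<1$ for every diagonal $\mathbf D$ with entries in $[0,1]$. A common step size cannot achieve this in general.

**Example 1** (Failure of uniform steps). Let

$$\mathbf M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}.$$

Its principal minors equal $1$ or $28$, so it is a P-matrix. It has eigenvalues $-\frac12\pm\frac{3\sqrt3}{2}\mathrm i$. Hence $\varrho(\mathbf I-\alpha\mathbf M)>1$ for every $\alpha>0$.

**Separated step sizes.** Fisher and Fuller [1958] showed that a single matrix with positive leading principal minors can be stabilized by widely separated diagonal factors. McFadden [1968] used separated adjustment speeds for nonlinear price dynamics. We build on this idea.

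Here one scaling of polynomial bit length must serve all mixed policies. Moreover, a mixed policy changes the speeds: a coordinate with $D_{kk}=1/2$ moves quickly however small $E_{kk}$ is. We handle this with a weighted $\ell_1$ potential, in which the progress of a coordinate pays for the disturbance that its motion causes, at any speed.

For an integer matrix $\mathbf M$ of order $m$, let $H\ge1$ be the least positive integer bounding all $|M_{ij}|$, and put

$$K=(mH)^m,\qquad \varepsilon=\frac1{36K^4},\qquad \mathbf E=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m).\tag{3}$$

These numbers have polynomial bit length.

**Lemma 5** (Uniform stabilization). *Let $\mathbf M$ be an integer P-matrix, let $\mathbf c\in\mathbb R^m$, and let $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Define*

$$\Phi_i(\mathbf z)=\phi_i\big(z_i-\varepsilon^i(\mathbf{Mz}+\mathbf c)_i\big).$$

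*Then $\Phi$ has a unique fixed point $\mathbf z^*$, and for all $\mathbf z$ and $t\ge0$,*

$$\|\Phi^t(\mathbf z)-\mathbf z^*\|_\infty\le(3K)^{m+2}\Big(1-\frac{\varepsilon^m}{4K}\Big)^t\|\mathbf z-\mathbf z^*\|_\infty .$$

Linear $\phi_i$ give the halting condition. The choice $\phi_i=\max\{0,\cdot\}$ gives convergence of VI.

### 4.3 The Equivalence

**Theorem 6** (Class III is P-LCP). *Solving halting LEMMs and P-LCP are polynomial-time equivalent.*

1. ***Upper bound:*** *A halting LEMM with $m$ binary choices reduces to a P-LCP of order $m$.*
2. ***Hardness:*** *From any rational $\mathrm{LCP}(\mathbf M,\mathbf c)$ of order $m$, one can compute in polynomial time an LEMM with the following properties.*
   - *(a) It has $4m+3$ states, no min states, and $m$ max states with two neighbors each.*
   - *(b) All coefficients and constants are non-negative, except for one coefficient $-1$.*
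   - *(c) Restriction to the max states is a bijection from its solutions to those of the LCP.*
   - *(d) It is halting if and only if $\mathbf M$ is a P-matrix. In that case VI converges from every initial vector.*

The proofs for this section are in Section B.

**Algorithmic Implications.** For any function $F$, halting LEMMs of encoding length $L$ can be solved in time $F(m)\,\mathrm{poly}(L)$ if and only if P-LCPs of order $m$ can. Extending Ludwig's bound, or polynomial time, to Class III is therefore the same problem as achieving that bound for P-LCP.

By Proposition 1(2), the single negative coefficient cannot be removed unless P-LCP is solvable in polynomial time. Part (d) shows that the difficulty persists when VI does not cycle. Lemma 4 uses only pure policies, so defining halting over $\mathcal Q$ instead of $\mathrm{conv}(\mathcal Q)$ gives a problem of the same complexity.

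The proof also gives hardness for halting systems of the form $\mathbf z=\max\{\mathbf 0,\mathbf{Wz}+\mathbf h\}$. This is the ecosystem model of Chatterjee et al. [2025, Section 3].

## 5 Value Iteration for General Halting LEMMs

### 5.1 Convergence After Rewriting

Composing Lemma 4 with Theorem 6(2) gives the following.

**Corollary 7.** *From any halting LEMM, one can compute in polynomial time a max-only halting LEMM on which VI converges from every initial vector, and an affine map that sends the limit to the original solution.*

The rate given by Lemma 5 is $1-2^{-\mathrm{poly}(L)}$, so this is not a polynomial-time algorithm.

### 5.2 Undecidability Without Rewriting

Stability of all mixed policies does not imply stability of the nonlinear iteration. Chatterjee et al. [2026, Example 3] give a cycling instance. In control theory, the phenomenon is the failure of the discrete-time Kalman conjecture [Heath et al., 2015]. We show that VI on halting LEMMs can simulate arbitrary homogeneous min/max dynamics on the non-negative orthant.

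An *expression* is built from variables and the constant $0$ by rational linear combinations, minima and maxima.

**Lemma 8** (Simulation). *Let $f:\mathbb R^d\to\mathbb R^d_{\ge0}$ be given by expressions. One can compute an LEMM with $\mathbf b=\mathbf 0$ such that:*

1. *$\varrho(\mathbf Q)<9/10$ for all $\mathbf Q\in\mathrm{conv}(\mathcal Q)$;*
2. *VI converges from every initial vector if and only if $f^j(\boldsymbol\gamma)\to\mathbf 0$ for all $\boldsymbol\gamma\ge\mathbf 0$.*

The construction sends the output of $f$ back to its input through two linear filters, $(1-\zeta)^k$ and $(1+\zeta)^k$, with an absolute value between them. Here $\zeta$ denotes a delay of one step. A fixed policy sees their product $(1-\zeta^2)^k$, which has modulus at most $2^k$ on the unit disc. A pulse propagated by VI sees $(1+\zeta)^{2k}$, because the absolute value removes the alternating signs. After normalizing by about $4^k$, the pulse is recovered exactly, while the loop gain of every fixed policy is exponentially small.

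Let $\mathrm{sat}$ clip each coordinate to $[-1,1]$.

**Proposition 9** (Blondel et al. 2001). *It is undecidable, given a rational square matrix $\mathbf A$, whether the origin is globally asymptotically stable for $\boldsymbol\xi\mapsto\mathrm{sat}(\mathbf A\boldsymbol\xi)$.*

**Theorem 10** (Undecidability for Class III). *No algorithm decides whether VI converges from every initial vector on a given halting LEMM. This holds even if $\mathbf b=\mathbf 0$ and $\varrho(\mathbf Q)<9/10$ for all $\mathbf Q\in\mathrm{conv}(\mathcal Q)$.*

The proofs are in Section C.

## 6 Discussion and Limitation

The three halting classes amount to two computational problems: SSGs for Classes I and II, and P-LCP for Class III. Cycling of the classic algorithms does not mark this boundary. PI can cycle on systems that reduce to games, and VI converges on a family as hard as all of P-LCP.

We do not give a polynomial or subexponential algorithm for Class III. Also, our hard instances have mixed policies with spectral radius exponentially close to one. The complexity of Class III when the spectral radius is bounded by an arbitrary constant below one is left open. Theorem 10 shows that plain VI does not settle that case.

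## A Missing Proofs for Absolutely Halting LEMMs

*Proof of Theorem 3.* Take $\mathbf v$ from Proposition 1(3) and put $\kappa=\max\{1,\|\mathbf b\|_\infty\}$. For affine $k$, let

$$\lambda_k=1-|\mathbf q_k|^{\mathsf T}\mathbf v/v_k\ \ge\ 1/v_k .$$

The game has states $y_i^\pm$ for $i\in[n]$, and $y_{il}^\pm$ for each min or max state $i$ and $l\in\mathcal N(i)$. Its equations are

$$
\begin{aligned}
y_i^+&=\max_l y_{il}^+,\qquad y_i^-=\min_l y_{il}^- &&(i\in S_{\max}),\\
y_i^+&=\min_l y_{il}^+,\qquad y_i^-=\max_l y_{il}^- &&(i\in S_{\min}),\\
y_{il}^\pm&=\frac{v_l}{v_i}\,y_l^\pm+\frac12\Big(1-\frac{v_l}{v_i}\Big),\\
y_k^\pm&=\sum_{j:\,q_{kj}>0}\frac{q_{kj}v_j}{v_k}\,y_j^\pm+\sum_{j:\,q_{kj}<0}\frac{|q_{kj}|v_j}{v_k}\,y_j^\mp+\frac12\Big(\lambda_k\pm\frac{b_k}{\kappa v_k}\Big)&&(k\in S_{\rm aff}).
\end{aligned}
$$

In the last line, the coefficients sum to $1-\lambda_k$ and the constant lies in $[0,\lambda_k]$. Together with $v_l\le v_i$, this gives the non-negativity and sum conditions of an SSG.

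The original system has no cycle consisting of min and max states, since a policy selecting it would give $\varrho(|\mathbf Q|)\ge1$. Every mixed policy of the game is therefore a substochastic matrix in which each state has a path to some $y_k^\pm$ with $k\in S_{\rm aff}$. These rows sum to less than one, so the game halts.

If $\mathbf x$ solves (1), substitution shows that

$$y_i^\pm=\frac12\Big(1\pm\frac{x_i}{\kappa v_i}\Big),\qquad y_{il}^\pm=\frac12\Big(1\pm\frac{x_l}{\kappa v_i}\Big)$$

solves the game. The game has a unique solution, so $\mathbf x$ can be read from it. □

## B Missing Proofs for General Halting LEMMs

*Proof of Lemma 4.* If $\varrho(\mathbf Q)<1$, then $\det(\mathbf I-t\mathbf Q)\neq0$ for $t\in[0,1]$, so $\det(\mathbf I-\mathbf Q)>0$. Halting systems thus satisfy the hypothesis.

List the neighbors of each min or max state $i$ as $l(i,0),\dots,l(i,r_i)$. Put $\sigma_i=1$ at max states and $\sigma_i=-1$ at min states. Let $\mathbf Q_0$ be the policy that selects $l(i,0)$ everywhere. Index the LCP variables by the $m$ pairs $(i,s)$ with $1\le s\le r_i$, and define linear maps

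$$(\mathbf{Cx})_{i,s}=\sigma_i\big(x_{l(i,s)}-x_{l(i,0)}\big),\qquad (\mathbf{Nz})_{i,s}=\sum_{s'\le s}z_{i,s'},\qquad \mathbf{Pz}=\sum_{i,s}\sigma_iz_{i,s}\mathbf e_i .$$

For fixed $\mathbf x$, the condition $\min\{\mathbf z,\mathbf{Nz}-\mathbf{Cx}\}=\mathbf 0$ says that

$$z_{i,s}=\max\Big\{0,\ (\mathbf{Cx})_{i,s}-\sum_{s'<s}z_{i,s'}\Big\}.$$

It determines $\mathbf z$, and by induction on $s$ it gives

$$(\mathbf{Nz})_{i,s}=\max\{0,(\mathbf{Cx})_{i,1},\dots,(\mathbf{Cx})_{i,s}\}.$$

For this $\mathbf z$ we have $\mathcal T(\mathbf x)=\mathbf Q_0\mathbf x+\mathbf b+\mathbf{Pz}$. Hence the solutions of (1) are exactly the vectors

$$\mathbf x=(\mathbf I-\mathbf Q_0)^{-1}(\mathbf b+\mathbf{Pz}),$$

where $\mathbf z$ solves the LCP with

$$\mathbf M=\mathbf N-\mathbf C(\mathbf I-\mathbf Q_0)^{-1}\mathbf P,\qquad \mathbf c=-\mathbf C(\mathbf I-\mathbf Q_0)^{-1}\mathbf b .$$

It remains to show that $\mathbf M$ is a P-matrix. Fix a set $S$ of pairs, and let $\mathbf P_S$ and $\mathbf C_S$ consist of the corresponding columns and rows. The matrix $\mathbf N_{SS}$ is block diagonal, and each block has ones on and below its diagonal and zeros above. So $\det\mathbf N_{SS}=1$. Taking both Schur complements of

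$$\begin{bmatrix}\mathbf I-\mathbf Q_0&\mathbf P_S\\ \mathbf C_S&\mathbf N_{SS}\end{bmatrix}$$

gives

$$\det(\mathbf I-\mathbf Q_0)\det\mathbf M_{SS}=\det\big(\mathbf I-\mathbf Q_0-\mathbf P_S\mathbf N_{SS}^{-1}\mathbf C_S\big).$$

Suppose $S$ contains a pair for state $i$, and let $(i,s)$ be the last one. Row $i$ of $\mathbf P_S$ is $\sigma_i$ times row $(i,s)$ of $\mathbf N_{SS}$. Thus row $i$ of $\mathbf P_S\mathbf N_{SS}^{-1}\mathbf C_S$ is $(\mathbf e_{l(i,s)}-\mathbf e_{l(i,0)})^{\mathsf T}$. Rows of states with no pair in $S$ vanish. It follows that $\mathbf Q_0+\mathbf P_S\mathbf N_{SS}^{-1}\mathbf C_S\in\mathcal Q$, and so $\det\mathbf M_{SS}>0$. □

*Proof of Lemma 5.* Let $G(\mathbf z)=\mathbf z-\Phi(\mathbf z)$. For any $\mathbf z,\mathbf z'$, write $\mathbf h=\mathbf z-\mathbf z'$. By the assumptions on $\phi_i$, there are $d_i\in[0,1]$ with

$$G_i(\mathbf z)-G_i(\mathbf z')=(1-d_i)h_i+d_i\varepsilon^i(\mathbf{Mh})_i .\tag{4}$$

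**Step 1: Two estimates from minors.** Consider $\mathbf J=\mathbf I-\Theta+\Theta\mathbf M$, where $\Theta$ is diagonal with entries $\theta_i\in[0,1]$. By linearity in each row, a minor of $\mathbf J$ is a convex combination of its values at $\theta\in\{0,1\}^m$. Each of those values is $0$, $\pm1$, or a minor of $\mathbf M$ up to sign. For a principal minor, each is a positive integer. Therefore all minors of $\mathbf J$ have absolute value at most $K$, and all principal minors are at least $1$.

Suppose $G_i(\mathbf z)=G_i(\mathbf z')$ for all $i\le k$, where $0\le k\le m$. We claim:

- **(i)** $|h_i|\le K\sum_{l>k}|h_l|$ for all $i\le k$.
- **(ii)** If $k<m$ and $h_l=0$ for all $l>k+1$, then $G_{k+1}(\mathbf z)-G_{k+1}(\mathbf z')=a\,h_{k+1}$ for some $a\in[\varepsilon^{k+1}/K,\,1]$.

Take $\theta_i=d_i\varepsilon^i/(1-d_i+d_i\varepsilon^i)$ for $i\le k$, and $\theta_i=1$ for $i>k$. By (4), $(\mathbf{Jh})_i=0$ for $i\le k$. Solving these equations for $h_1,\dots,h_k$ by Cramer's rule gives (i).

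In the situation of (ii), eliminating $h_1,\dots,h_k$ gives $(\mathbf{Mh})_{k+1}=(\mathbf{Jh})_{k+1}=s\,h_{k+1}$. Here $s\in[1/K,K]$ is the ratio of the leading principal minors of $\mathbf J$ of orders $k+1$ and $k$. By (4), we can take for $a$ a convex combination of $1$ and $\varepsilon^{k+1}s$. Since $\varepsilon K\le1$, this proves (ii).

**Step 2: Partial solutions.** For every $\mathbf z$ and $k$, there is a unique vector $\pi^k(\mathbf z)$ that agrees with $\mathbf z$ in the coordinates above $k$ and satisfies $G_1=\dots=G_k=0$.

Uniqueness follows from (i). For existence, use induction from $\pi^0(\mathbf z)=\mathbf z$. By (ii), the function

$$t\mapsto G_k\big(\pi^{k-1}(\mathbf z+t\mathbf e_k)\big)$$

has all difference quotients in $[\varepsilon^k/K,1]$. It therefore has a zero, which yields $\pi^k(\mathbf z)$. In particular, $\mathbf z^*=\pi^m(\mathbf z)$ is the unique fixed point of $\Phi$.

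**Step 3: The potential.** Put $R=3K$ and define

$$\eta_k(\mathbf z)=z_k-\pi^k_k(\mathbf z),\qquad V(\mathbf z)=\sum_{k=1}^mR^k|\eta_k(\mathbf z)| .$$

Write $\eta_k=\eta_k(\mathbf z)$. The vector $\pi^{k-1}(\mathbf z)-\pi^k(\mathbf z)$ vanishes above $k$ and equals $\eta_k$ at $k$. By (i), its maximum norm is at most $K|\eta_k|$. Hence

$$\|\mathbf z-\pi^k(\mathbf z)\|_\infty\le K\sum_{j\le k}|\eta_j| .\tag{5}$$

Applying (i) to $\pi^k(\mathbf z)$ and $\mathbf z^*$ gives $|\eta_k|\le K\|\mathbf z-\mathbf z^*\|_1\le K^2\|\mathbf z-\mathbf z^*\|_\infty$. Together with (5), this yields

$$\|\mathbf z-\mathbf z^*\|_\infty\le V(\mathbf z)\le R^{m+2}\|\mathbf z-\mathbf z^*\|_\infty .\tag{6}$$

**Step 4: One iteration.** Applying (ii) to $\pi^{k-1}(\mathbf z)$ and $\pi^k(\mathbf z)$ gives $G_k(\pi^{k-1}(\mathbf z))=a_k\eta_k$ with $a_k\in[\varepsilon^k/K,1]$. The vectors $\mathbf z$ and $\pi^{k-1}(\mathbf z)$ agree in coordinate $k$. So (4), (5) and $\|\mathbf M\|_\infty\le K$ give

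$$G_k(\mathbf z)=a_k\eta_k+r_k,\qquad |r_k|\le\varepsilon^kK^2\sum_{j<k}|\eta_j| .\tag{7}$$

Let $\mathbf z^+=\Phi(\mathbf z)=\mathbf z-G(\mathbf z)$. By (i),

$$|\pi_k^k(\mathbf z^+)-\pi_k^k(\mathbf z)|\le K\sum_{l>k}|G_l(\mathbf z)| .$$

Therefore

$$|\eta_k(\mathbf z^+)|\le(1-a_k)|\eta_k|+|r_k|+K\sum_{l>k}\big(a_l|\eta_l|+|r_l|\big).$$

Multiply by $R^k$ and sum over $k$. Since $K\sum_{k<l}R^k\le KR^l/(R-1)\le R^l/2$, we obtain

$$V(\mathbf z^+)\le V(\mathbf z)-\frac12\sum_kR^ka_k|\eta_k|+\frac32\sum_kR^k|r_k| .$$

Let $U=\sum_k(R\varepsilon)^k|\eta_k|$. The subtracted term is at least $U/(2K)$. By (7) and $R\varepsilon\le1/2$, the last term is at most

$$\frac32K^2\sum_j|\eta_j|\sum_{k>j}(R\varepsilon)^k\ \le\ 3K^2R\varepsilon\,U\ =\ \frac U{4K}.$$

Since $U\ge\varepsilon^mV(\mathbf z)$, we conclude that

$$V(\mathbf z^+)\le\Big(1-\frac{\varepsilon^m}{4K}\Big)V(\mathbf z).$$

Iterating and using (6) proves the lemma. □

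*Proof of Theorem 6.* Part 1 is Lemma 4.

For part 2, make $\mathbf M$ integral, take $\mathbf E$ from (3), and put $\mathbf W=\mathbf I-\mathbf{EM}$ and $\mathbf h=-\mathbf{Ec}$. Let $\kappa$ be the largest absolute value of an entry of $\mathbf W$ or $\mathbf h$. The LEMM has vector states $\mathbf z,\mathbf p,\mathbf p',\mathbf y\in\mathbb R^m$ and scalar states $s,s',o$:

$$
\begin{aligned}
\mathbf p&=(\mathbf W+\kappa\mathbf 1\mathbf 1^{\mathsf T})\mathbf z+\mathbf h+\kappa\mathbf 1, & s&=\kappa\mathbf 1^{\mathsf T}\mathbf z+\kappa,\\
\mathbf p'&=\mathbf p, & s'&=-s,\\
\mathbf y&=\mathbf p'+s'\mathbf 1, & o&=0,\\
z_i&=\max\{y_i,o\}\quad(i\in[m]).
\end{aligned}
$$

It is computable in polynomial time, and (a) and (b) hold by inspection.

The affine equations determine all other states from $\mathbf z$ and give $\mathbf y=\mathbf{Wz}+\mathbf h$. What remains is (2), which is equivalent to $\min\{\mathbf z,\mathbf E(\mathbf{Mz}+\mathbf c)\}=\mathbf 0$. This proves (c).

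For (d), consider the mixed policy $\mathbf Q$ that puts weight $d_i$ on $y_i$, and let $\mathbf D=\mathrm{diag}(d_i)$. Along any sequence $\mathbf Q^t\mathbf u$ we have

$$\mathbf z^{(t+4)}=\mathbf{DW}\mathbf z^{(t)}\qquad(t\ge0).$$

From time $3$ on, the other states are linear functions of the three preceding values of $\mathbf z$. Hence $\varrho(\mathbf Q)<1$ if and only if $\varrho(\mathbf{DW})<1$.

Suppose $\mathbf M$ is a P-matrix. Lemma 5 with $\phi_i(t)=d_it$ and zero constant vector shows that $(\mathbf{DW})^t\mathbf z\to\mathbf 0$ for every $\mathbf z$. So the LEMM halts.

Conversely, suppose it halts, and let $\mathbf D$ be the indicator matrix of a set $S\subseteq[m]$. Then

$$0<\det(\mathbf I-\mathbf{DW})=\det\mathbf M_{SS}\prod_{i\in S}\varepsilon^i ,$$

so $\mathbf M$ is a P-matrix.

Finally, every run of VI satisfies $\mathbf z^{(t+4)}=\max\{\mathbf 0,\mathbf W\mathbf z^{(t)}+\mathbf h\}$. When $\mathbf M$ is a P-matrix, Lemma 5 with $\phi_i=\max\{0,\cdot\}$ shows that the four interleaved subsequences converge to the same limit. The other states then converge as well. □

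The same argument, with period two in place of four, applies to the system $\mathbf y=\mathbf{Wz}+\mathbf h$, $o=0$, $z_i=\max\{y_i,o\}$. This is the ecosystem form mentioned in Section 4.3.

## C Missing Proofs for Value Iteration

**Delay equations as LEMMs.** To *freeze* an expression is to replace each min and max by a fixed convex combination of its arguments. The result is a linear form. In measuring depth, an operation of any arity counts once.

Consider finitely many signals, each defined at time $t$ by an expression of depth at most $\Delta$ in the signal values at times $t-\Delta-\ell,\dots,t-\Delta$. Build an LEMM with $\mathbf b=\mathbf 0$ from the following states:

- a zero state;
- one state per signal coordinate, followed by a chain of $\ell$ copy states;
- one state per inner operation, with copy states inserted so that every leaf lies exactly $\Delta$ steps below the root. The root is the state of the signal being defined.

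For $t>\Delta+\ell$, every run of VI satisfies the delay equations, and every state is an expression in a bounded window of signal values. The same holds for the sequences $\mathbf Q^t\mathbf u$ with $\mathbf Q\in\mathrm{conv}(\mathcal Q)$, with all expressions frozen.

*Proof of Lemma 8.* Let $\Delta\ge4$ bound the depth of $f$. Let $\Gamma$ bound the $\ell_1$-norm of the coefficients of every freezing of every coordinate of $f$; such a bound is computed by recursion on the expressions. Note that $f(\mathbf 0)=\mathbf 0$.

For an integer $k\ge1$ chosen below, put

$$\chi=\binom{2k}{k}-\binom{2k}{k-1}=\frac1{k+1}\binom{2k}{k}\ \ge\ \frac{4^k}{(k+1)(2k+1)} .$$

Writing $t'=t-\Delta$ and $|x|=\max\{x,-x\}$, take the LEMM for the following signals in $\mathbb R^d$:

$$
\begin{aligned}
\mathbf a(t)&=\Big|\sum_{j=0}^k(-1)^j\binom kj\,\mathbf g(t'-j)\Big|,\\
\mathbf p(t)&=\sum_{j=0}^k\binom kj\,\mathbf a(t'-j),\\
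\mathbf w(t)&=\chi^{-1}\max\big\{\mathbf 0,\ \min\{\mathbf p(t'-1)-\mathbf p(t'),\ \mathbf p(t'-1)-\mathbf p(t'-2)\}\big\},\\
\mathbf y(t)&=f(\mathbf w(t')),\\
\mathbf g(t)&=\max\Big\{\mathbf 0,\ \mathbf y(t'-2k)-\mathbf 1\sum_{0<|\tau|\le2k}\mathbf 1^{\mathsf T}\mathbf y(t'-2k+\tau)\Big\}.
\end{aligned}\tag{8}
$$

**Step 1: Spectral radius.** Suppose a mixed policy has an eigenvalue $\lambda$ with $|\lambda|\ge9/10$. Put $\zeta=1/\lambda$ and $r=10/9$, so that $|\zeta|\le r$. An eigenvector gives a solution of the frozen equations of the form $\mathbf g(t)=\lambda^t\hat{\mathbf g}$, and likewise for the other signals.

A frozen absolute value is multiplication by a number in $[-1,1]$. So for some diagonal $\mathbf D$ with entries in $[-1,1]$,

$$\hat{\mathbf p}=\zeta^{2\Delta}(1-\zeta^2)^k\,\mathbf D\hat{\mathbf g}.$$

In the maximum norm we obtain

$$
\begin{aligned}
\|\hat{\mathbf p}\|&\le r^{2\Delta}(1+r^2)^k\|\hat{\mathbf g}\|, &
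\|\hat{\mathbf w}\|&\le2\chi^{-1}r^{\Delta+2}\|\hat{\mathbf p}\|,\\
\|\hat{\mathbf y}\|&\le\Gamma r^\Delta\|\hat{\mathbf w}\|, &
\|\hat{\mathbf g}\|&\le(1+4kd)\,r^{\Delta+4k}\|\hat{\mathbf y}\| .
\end{aligned}
$$

The product of the four factors is at most

$$2\Gamma r^{5\Delta+2}(1+4kd)(k+1)(2k+1)\Big(\frac{r^4(1+r^2)}4\Big)^k .$$

Since $r^4(1+r^2)<3.5$, we can compute a $k$ for which this is below $1$. With that $k$, we get $\hat{\mathbf g}=\mathbf 0$. Then all signals vanish, and so does the eigenvector, a contradiction. This proves part 1. In particular, $\mathbf 0$ is the only fixed point of $\mathcal T$.

**Step 2: Pulses are transmitted exactly.** Call a signal *sparse* if it is non-negative and any two times at which it is nonzero differ by more than $2k$. Put $T=5\Delta+3k+1$.

*Claim.* If $\mathbf g$ is sparse and $\mathbf a,\mathbf p,\mathbf w,\mathbf y$ are computed from it by (8), then the right-hand side of the last equation at time $t$ equals $f(\mathbf g(t-T))$.

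A nonzero value $\mathbf g(s)$ produces

$$\mathbf a(s+\Delta+j)=\binom kj\mathbf g(s)\quad(0\le j\le k),\qquad \mathbf p(s+2\Delta+j)=\binom{2k}j\mathbf g(s)\quad(0\le j\le2k).$$

By sparsity, blocks from different pulses do not overlap, and both signals vanish outside their blocks. Each coordinate of $\mathbf p$ can have a strict local maximum only at the center of a block. There $\mathbf p$ exceeds both neighboring values by $\chi\,\mathbf g(s)$. Thus

$$\mathbf w(t)=\mathbf g(t-3\Delta-k-1),\qquad \mathbf y(t)=f\big(\mathbf g(t-4\Delta-k-1)\big).$$

The signal $\mathbf y$ is again sparse, so the last right-hand side in (8) equals $\mathbf y(t'-2k)$. This proves the claim.

**Step 3: Every run becomes sparse.** In any run of VI, $\mathbf y$ and $\mathbf g$ are eventually non-negative. Write $\mu(t)=\mathbf 1^{\mathsf T}\mathbf y(t-\Delta-2k)$. Suppose $\mathbf g$ is nonzero at two late times $t_1,t_2$ with $0<|t_1-t_2|\le2k$. The last equation of (8) then gives both $\mu(t_1)>\mu(t_2)$ and $\mu(t_2)>\mu(t_1)$, which is impossible. So $\mathbf g$ is eventually sparse.

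All equations have bounded memory, so the claim gives $\mathbf g(t)=f(\mathbf g(t-T))$ for all large $t$. If every orbit of $f$ in $\mathbb R^d_{\ge0}$ tends to $\mathbf 0$, then $\mathbf g(t)\to\mathbf 0$, and all other states tend to zero with it.

**Step 4: Every orbit occurs.** Given $\boldsymbol\gamma\ge\mathbf 0$, start VI with $\mathbf g(0)=\boldsymbol\gamma$ and all other states zero. Extend the run by zero to negative times. Then (8) holds at all times, except for the equation for $\mathbf g(0)$, and these equations determine the signals forward in time.

By the claim, they are satisfied by taking $\mathbf g(jT)=f^j(\boldsymbol\gamma)$ for $j\ge0$ and $\mathbf g=\mathbf 0$ otherwise. This is therefore the run. If $f^j(\boldsymbol\gamma)\not\to\mathbf 0$, the run does not converge, since its only possible limit is $\mathbf 0$. □

*Proof of Theorem 10.* We reduce from Proposition 9. The map $\boldsymbol\xi\mapsto\mathrm{sat}(\mathbf A\boldsymbol\xi)$ is linear near the origin. It is therefore globally asymptotically stable exactly when $\varrho(\mathbf A)<1$ and all its orbits tend to $\mathbf 0$. The first condition is decidable, so assume it holds.

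All norms below are maximum norms. Find $j_0\ge1$ with $\|\mathbf A^{j_0}\|\le1$, and put $\Lambda=\max_{0\le j<j_0}\|\mathbf A^j\|$. Then $\|\mathbf A^j\|\le\Lambda$ for all $j\ge0$. For $s_0\ge0$, consider

$$\mathbf x_{t+1}=\max\{-s_t\mathbf 1,\ \min\{s_t\mathbf 1,\mathbf{Ax}_t\}\},\qquad s_{t+1}=\min\{s_t,\ \Lambda\|\mathbf x_t\|\}.\tag{9}$$

Suppose $\Lambda\|\mathbf x_\tau\|\le s_\tau$ at some time $\tau$. We show that no clipping occurs from then on. This is clear at time $\tau$. For $t>\tau$ we have $s_t=\Lambda\|\mathbf x_j\|$ for some $\tau\le j<t$, and by induction

$$\|\mathbf{Ax}_t\|=\|\mathbf A^{t+1-j}\mathbf x_j\|\le s_t .$$

It follows that $\mathbf x_t\to\mathbf 0$ and $s_t\to0$.

If $s_0=0$, the orbit of (9) vanishes after one step. Otherwise, let $\boldsymbol\xi_t$ be the saturated orbit of $\mathbf x_0/s_0$. Up to and including the first time $\tau$ with $\Lambda\|\boldsymbol\xi_\tau\|\le1$, we have $s_t=s_0$ and $\mathbf x_t=s_0\boldsymbol\xi_t$. If such a time exists, neither orbit is clipped afterwards, and both tend to zero. If it does not, neither tends to zero. Hence all orbits of (9) tend to zero if and only if all saturated orbits do.

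Finally, represent $\mathbf x$ as $\mathbf x^+-\mathbf x^-$. Define $f(\mathbf x^+,\mathbf x^-,s)$ by performing one step of (9) to obtain $(\mathbf x',s')$, and returning

$$\big(\max\{\mathbf 0,\mathbf x'\},\ \max\{\mathbf 0,-\mathbf x'\},\ \max\{0,s'\}\big).$$

This map is non-negative and is given by expressions. By Lemma 8, VI on the resulting LEMM converges from every initial vector if and only if the saturated system is globally asymptotically stable. □
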